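\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Ared}{\mathit{Ared}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\underline{\alpha}}

\title{The regularization continuation method for equality-constrained
optimization converges without bounded BFGS matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the regularization continuation method of Luo, Xiao and
Zhang for nonconvex problems with nonlinear equality constraints. Their global
convergence theorem assumes that the BFGS matrices stay bounded. We prove that
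this assumption can be deleted. No growth condition replaces it, and the BFGS
formula is applied without damping whenever $y_k^Ts_k>0$. We also determine the
worst-case cost. If $\kappa\ge1$ bounds the ratios $\|y_k\|^2/y_k^Ts_k$ of the
updates, the number of iterations needed for an $\epsilon$-KKT point has the
order $\kappa\epsilon^{-4}$. The upper and lower bounds match for linear
constraints, and they differ by a double logarithm in general. Analyses based
on the growth of the matrices give only an exponential bound in this situation.
Two small changes to the method yield the optimal order $\epsilon^{-2}$,
independently of $\kappa$. Finally, an example shows that convergence can fail
when the sufficient descent test is removed.
\end{abstract}

\section{Introduction}

We are concerned with the equality-constrained problem
\begin{equation}\label{P}
 \min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)=0,
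\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth and $m\le n$. No convexity
is assumed. Practical methods for \eqref{P}, such as sequential quadratic
programming (SQP), often replace second derivatives by BFGS matrices $B_k$
\cite{NW}.

Continuation methods approach \eqref{P} by following a projected gradient flow
\cite{Tanabe}. The regularization continuation method (Rcm) of Luo, Xiao and
Zhang \cite{LXZ} preconditions this flow with a regularized BFGS matrix and
chooses the time step by a trust-region rule. If the time step becomes small,
it switches to the projected Hessian. Theorem~1 of \cite{LXZ} states that Rcm
reaches an approximate KKT point, provided that $\sup_k\|B_k\|<\infty$. This
hypothesis cannot be checked in advance. The switch does not enforce it,
because a large matrix can produce very short steps that are all accepted
while the time step grows.

The same difficulty is well known without constraints. Powell \cite{Powell76}
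proved the convergence of the BFGS method for convex functions, and Byrd and
Nocedal \cite{BN} treated equality constraints when the reduced Hessian is
positive definite. For nonconvex functions the method can fail
\cite{Powell84a,Dai,Masc}. One remedy is to alter the update, as in the
cautious rule of Li and Fukushima \cite{LF}. Another is to restrict the growth
of the matrices. For trust-region methods, the classical condition of Powell
\cite{Powell84b} and Toint \cite{Toint} is
$\sum_k(1+\max_{j\le k}\|B_j\|)^{-1}=\infty$. Its quantitative form is due to
Diouane, Habiboullah and Orban \cite{DHO1,DHO2}, whose work is the closest to
ours. When $\|B_k\|=O(k^a)$, they obtain $O(\epsilon^{-2/(1-a)})$ iterations
for $0\le a<1$ and $\exp(O(\epsilon^{-2}))$ iterations for $a=1$. These bounds
are sharp for general matrix sequences. Other recent analyses bound $\|B_k\|$
by a constant \cite{HMT} or in terms of the gradient norm \cite{DHKO}. For
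problem \eqref{P}, the order $\epsilon^{-2}$ is known for SQP with bounded
matrices \cite{COR}, and the order $\epsilon^{-3/2}$ is known with exact
Lipschitz Hessians \cite{DO}.

Here we show that Rcm needs no hypothesis on its BFGS matrices
(Theorem~\ref{T1}). The acceptance test of Rcm resembles an angle condition,
but Zoutendijk's theorem \cite{NW} does not apply, since no Wolfe condition
keeps the steps from being too short. Our main observation is that a short step
with a good angle, once used in a secant update, forces the next step to be
long, however large the new matrix is. With nonlinear constraints a step may
also pass the test through its correction term, and such steps need a separate
argument. The same lemmas give polynomial iteration bounds (Theorem~\ref{T2}),
whose sharpness we establish in Theorem~\ref{T3}.

Section~2 recalls the method. Section~3 proves its global convergence and the
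upper bounds. Section~4 constructs the worst-case examples and examines the
method without its descent test. Section~5 gives the conclusions.

\section{The regularization continuation method}

This section fixes the notation and describes the method of \cite{LXZ}. All
norms are Euclidean or spectral. We write $g=\nabla f$, let $A$ be the Jacobian
of $c$, and let $P=I-A^\dagger A$ be the orthogonal projector onto its null
space. A subscript $k$ means evaluation at $x_k$. The projected gradient
$p_k=P_kg_k$ measures stationarity, since
$\|p_k\|=\min_\lambda\|g_k+A_k^T\lambda\|$.

\subsection{The prediction and correction steps}

For a time step $\Delta t_k>0$, put $\tau_k=\sigma_0/\Delta t_k$ and
$\alpha_k=\Delta t_k/(1+\Delta t_k)$. The prediction step $s_k^p$ and its
length $\ell_k$ are given by
\begin{equation}\label{pred}
 (\tau_kI+B_k)d_k=-p_k,\qquad s_k^p=\alpha_kP_kd_k,\qquad \ell_k=\|s_k^p\|.
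\end{equation}
The correction step and the trial step are
\begin{equation}\label{corr}
 s_k^c=-\bar A_k^\dagger c(x_k+s_k^p),\qquad s_k=s_k^p+s_k^c.
\end{equation}
The first choice is $\bar A_k=A_k$. If it gives $\|c(x_k+s_k)\|>\epsilon_0$,
the correction is recomputed with $\bar A_k=A(x_k+s_k^p)$.

\subsection{The adaptive step control}

Let $\Pred_k=-g_k^Ts_k-\frac12s_k^TB_ks_k$, $\Ared_k=f(x_k)-f(x_k+s_k)$ and
$\rho_k=\Ared_k/\Pred_k$. The trial step is accepted if
\begin{equation}\label{acc}
 \Pred_k\ge\eta_q\|p_k\|\ell_k,\quad \rho_k\ge\eta_a,\quad
 \|c(x_k+s_k)\|\le\epsilon_0,\quad \|s_k^c\|\le\theta_1\ell_k .
\end{equation}
We call the first inequality the \emph{descent test}. An iteration with a
singular system \eqref{pred} counts as a rejection. The next time step is
\begin{equation}\label{dt}
 \Delta t_{k+1}=\begin{cases}
 2\Delta t_k,&\text{if $s_k$ is accepted and }\rho_k\ge3/4,\\
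 \Delta t_k,&\text{if $s_k$ is accepted and }1/4<\rho_k<3/4,\\
 \Delta t_k/2,&\text{otherwise.}\end{cases}
\end{equation}

\subsection{The switching preconditioner}

The method starts in the \emph{well-posed phase} with $B_0=I$. After an
accepted step it sets $y_k=p_{k+1}-p_k$ and
\begin{equation}\label{bfgs}
 B_{k+1}=\begin{cases}
 B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k},
   &\text{if }y_k^Ts_k>0,\\[2mm]
 B_k,&\text{otherwise.}\end{cases}
\end{equation}
These matrices are positive definite. We call the first case an \emph{update}.
It satisfies
\begin{equation}\label{sec}
 s_k^TB_{k+1}s_k=y_k^Ts_k,\qquad
 \|B_{k+1}\|\le\|B_k\|+\|y_k\|^2/y_k^Ts_k .
\end{equation}
Once $\Delta t_k$ falls below a threshold $\Delta t_s$, the method enters the
\emph{ill-posed phase} and stays there. In that phase
$B_k=P_k\nabla^2f(x_k)P_k$.

We allow any parameters $\sigma_0>0$, $\Delta t_0\ge\Delta t_s>0$,
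$\eta_a,\eta_q\in(0,1/4]$ and $\theta_1\ge1$. The default values in \cite{LXZ}
are $\sigma_0=10^{-5}$, $\Delta t_0=10^{-2}$, $\Delta t_s=10^{-3}$,
$\eta_a=\eta_q=10^{-6}$ and $\theta_1=10^6$.

\begin{algorithm}[ht]
\caption{The Rcm method of \cite{LXZ}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE tolerances $\epsilon,\epsilon_0>0$ and a point $x_0$ with
$\|c(x_0)\|\le\epsilon_0$.
\FOR{$k=0,1,2,\dots$}
\STATE If $\|p_k\|\le\epsilon$, stop.
\STATE If $\min_{j\le k}\Delta t_j<\Delta t_s$, set $B_k=P_k\nabla^2f(x_k)P_k$.
\STATE Compute $s_k$ from \eqref{pred}--\eqref{corr}.
\IF{\eqref{acc} holds}
\STATE Set $x_{k+1}=x_k+s_k$. In the well-posed phase, apply \eqref{bfgs}.
\ELSE
\STATE Set $x_{k+1}=x_k$ and $B_{k+1}=B_k$.
\ENDIF
\STATE Compute $\Delta t_{k+1}$ from \eqref{dt}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} is the method as it is analyzed in Section~3 of
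\cite{LXZ}. The last condition in \eqref{acc} is required of accepted steps in
Section~2.2 of that paper, although its pseudocode does not repeat it. The
pseudocode also uses finite differences and reuses old directions and
factorizations. Neither the proof in \cite{LXZ} nor ours covers these
shortcuts.
\end{remark}

\section{Algorithm Analysis}

In this section we prove that Algorithm~\ref{alg} terminates, and then we count
its iterations. The following hypotheses are all taken from \cite{LXZ}. The
bound on $\|B_k\|$ is omitted.

\begin{assumption}\label{A}
The function $f$ is twice continuously differentiable. The maps $g$ and $A$ are
Lipschitz continuous on $\R^n$ with constants $L_g,L_A>0$. There are
$M_A,M_g,D>0$ such that, at every iterate, $A_k$ has full row rank and
\[
 \|A_k^\dagger\|\le M_A,\qquad \|g_k\|\le M_g,\qquad f(x_k)\ge f(x_0)-D.
\]
\end{assumption}

Put $L=L_g+2M_AL_AM_g$ and $\Theta=1+\theta_1$. Every iterate has
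$\|c_k\|\le\epsilon_0$. Every iteration that computes a step has
$\epsilon<\|p_k\|\le M_g$. By \eqref{acc}, an accepted step satisfies
$\|s_k\|\le\Theta\ell_k$ and $\Ared_k\ge\eta_a\eta_q\|p_k\|\ell_k$. Hence
\begin{equation}\label{sum}
 \sum_{k\ \mathrm{accepted}}\ell_k\le\frac{D}{\eta_a\eta_q\epsilon}.
\end{equation}
We begin with estimates that do not involve $B_k$.

\begin{lemma}\label{L1}
Let Assumption~\ref{A} hold. Every accepted step satisfies
$\|p_{k+1}-p_k\|\le L\|s_k\|$. If a trial step has $L\ell_k\le M_g$, then for
either choice of $\bar A_k$,
\begin{equation}\label{cest}
 M_g\|s_k^c\|\le2M_AM_g\|c_k\|+\tfrac12L\ell_k^2,\qquad
 \|c(x_k+s_k)\|\le L_A(\ell_k+\|s_k^c\|)\|s_k^c\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $E=A_{k+1}-A_k$. Since $A_kP_k=0$ and $A_{k+1}P_{k+1}=0$, we have
\[
 P_{k+1}-P_k=P_{k+1}(I-P_k)-(I-P_{k+1})P_k
 =-P_{k+1}E^T(A_k^\dagger)^T-A_{k+1}^\dagger EP_k .
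\]
Thus $\|P_{k+1}-P_k\|\le2M_AL_A\|s_k\|$, which gives the first claim.

If $L\ell_k\le M_g$, then $L_A\ell_k\le1/(2M_A)$. So $\bar A_k$ has full row
rank and $\|\bar A_k^\dagger\|\le2M_A$. From $A_ks_k^p=0$ we get
$\|c(x_k+s_k^p)\|\le\|c_k\|+\frac12L_A\ell_k^2$, and the first inequality in
\eqref{cest} follows. The second one follows from
$c(x_k+s_k)=\int_0^1\bigl(A(x_k+s_k^p+ts_k^c)-\bar A_k\bigr)s_k^c\,dt$.
\end{proof}

Next we bound the time steps from below and deal with the ill-posed phase. Let
$\mu(t)=t^2/(\sigma_0(1+t))$, so that $\mu(\Delta t_k)=\alpha_k/\tau_k$. This
function is increasing and $2\mu(t)\le\mu(2t)\le4\mu(t)$. Define
\begin{equation}\label{zeta}
 t_*=\min\Bigl\{\Delta t_s,\frac{\sigma_0}{40L}\Bigr\},\quad
 \zeta=\frac{\mu(t_*)}{200M_AM_g},\quad
 h_*=\frac{200M_AM_g\epsilon_0}{\epsilon},\quad
 t_{\min}=\Bigl(\frac{\sigma_0h_*}{4M_g}\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{L2}
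Let Assumption~\ref{A} hold and let $\epsilon_0\le\zeta\epsilon^2$. Then every
accepted step of the ill-posed phase has $\ell_k\ge h_*/5$. If the total number
$N_a$ of accepted steps is finite, the algorithm stops after at most
$2N_a+1+\log_2(\Delta t_0/t_{\min})$ iterations.
\end{lemma}

\begin{proof}
Put $h_k=\mu(\Delta t_k)\|p_k\|$. Note that $h_*\le\mu(t_*)\epsilon$ and
$L\mu(t_*)\le1/40$. In the ill-posed phase, $\|B_k\|\le L$ and
$B_k=P_kB_kP_k$. Multiplying \eqref{pred} by $I-P_k$ then gives $P_kd_k=d_k$,
and so
\begin{equation}\label{ill}
 \ell_k=\alpha_k\|d_k\|\ge\alpha_k\|p_k\|/(\tau_k+L).
\end{equation}

Consider an iteration with $\Delta t_k<t_*$ and $h_k\ge h_*/4$. It belongs to
the ill-posed phase and has $\tau_k\ge40L$. The eigenvalues of $\tau_kI+B_k$
lie in $[\frac{39}{40}\tau_k,\frac{41}{40}\tau_k]$. Therefore
\[
 0.9h_k\le\ell_k\le1.1h_k,\qquad L\ell_k\le0.03\|p_k\|,\qquad
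 -p_k^Ts_k^p\ge0.9\|p_k\|\ell_k .
\]
In particular $\ell_k\ge h_*/5$, and \eqref{cest} gives
\[
 M_g\|s_k^c\|\le h_*\epsilon/100+\tfrac12L\ell_k^2\le0.1\|p_k\|\ell_k .
\]
Hence $\|s_k^c\|\le0.1\ell_k$ and $L\|s_k\|^2\le0.1\|p_k\|\ell_k$. It follows
that
\begin{equation}\label{good}
 -p_k^Ts_k\ge0.8\|p_k\|\ell_k,\quad \Pred_k\ge0.75\|p_k\|\ell_k,\quad
 |\Ared_k-\Pred_k|\le L\|s_k\|^2\le0.1\|p_k\|\ell_k .
\end{equation}
So $\rho_k\ge3/4$, and only the feasibility condition in \eqref{acc} can fail.
If $h_k\le h_*$, that condition holds too, because \eqref{cest} gives
\[
 \|c(x_k+s_k)\|\le0.11L_A\ell_k^2\le0.14L_A\mu(t_*)\epsilon h_*
 \le14L\mu(t_*)\epsilon_0\le\epsilon_0 .
\]

We now show by induction that $h_k\ge h_*/4$ at every iteration that computes a
step. This is clear for $k=0$. If $\Delta t_k\ge t_*$, then
$h_{k+1}\ge\mu(t_*/2)\epsilon\ge h_*/4$. Let $\Delta t_k<t_*$. If the step is
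accepted, the time step doubles and
$\|p_{k+1}\|\ge\|p_k\|-1.1L\ell_k\ge\|p_k\|/2$, so $h_{k+1}\ge h_k$. If it is
rejected, then $h_k>h_*$, so $h_{k+1}\ge h_k/4\ge h_*/4$. This completes the
induction.

Thus $\ell_k\ge h_*/5$ whenever $\Delta t_k<t_*$. For an ill-posed step with
$\Delta t_k\ge t_*$, inequality \eqref{ill} gives
$\ell_k\ge\frac{40}{41}\mu(t_*)\epsilon\ge h_*/5$. Finally,
$\Delta t_k^2/\sigma_0\ge\mu(\Delta t_k)\ge h_*/(4M_g)$, that is,
$\Delta t_k\ge t_{\min}$. An acceptance at most doubles the time step and a
rejection halves it, which yields the iteration bound.
\end{proof}

\begin{remark}
We do not quote the corresponding lemmas of \cite{LXZ}. They involve a lower
bound $\delta_0$ on the time step with $\delta_0=O(\sqrt{\epsilon_0})$ and
$\epsilon_0=O(\delta_0^4)$, and these requirements conflict as
$\epsilon_0\to0$. Tracking $h_k$ instead of $\Delta t_k$ avoids the conflict.
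\end{remark}

It remains to study the well-posed phase. There we have
\[
 \alpha_k\ge\ua:=\frac{\Delta t_s}{1+\Delta t_s},\qquad
 \tau_k\le\bar\tau:=\frac{\sigma_0}{\Delta t_s}.
\]
A rejection changes neither the iterate nor the matrix. From now on the index
$j=0,1,\dots$ therefore numbers only the \emph{accepted steps of the well-posed
phase}. Thus $x_{j+1}=x_j+s_j$ and $\tau_j\ge2^{-j}\sigma_0/\Delta t_0$, where
$\Delta t_0$ is still the initial time step. Put $\delta_j=-p_j^Ts_j^p$. The
next lemma bounds a step from below by using the matrix in one direction only.

\begin{lemma}\label{L3}
If $B_j\succeq0$, then for every $v\ne0$,
\begin{equation}\label{var}
 \|p_j\|\ell_j\ge\delta_j\ge\frac{\ua\,(p_j^Tv)^2}{\bar\tau\|v\|^2+v^TB_jv}.
\end{equation}
Moreover,
\begin{equation}\label{low}
 \ell_j\ge\frac{\ua\,\epsilon}{\bar\tau+\|B_j\|},\qquad
 \delta_j\ge\tau_j\ell_j^2 .
\end{equation}
\end{lemma}

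\begin{proof}
Let $W=\tau_jI+B_j\succ0$. Since $P_jp_j=p_j$, we have
$\delta_j=\alpha_jp_j^TW^{-1}p_j=\alpha_jd_j^TWd_j$. The Cauchy--Schwarz
inequality $(p_j^Tv)^2\le(p_j^TW^{-1}p_j)(v^TWv)$ gives \eqref{var}. The choice
$v=p_j$ gives the first part of \eqref{low}. The second part follows from
$\ell_j\le\alpha_j\|d_j\|$ and $\alpha_j\le1$.
\end{proof}

To apply this lemma, we divide the accepted steps into three classes. Let
\begin{equation}\label{r}
 \beta=\frac{\ua\,\eta_q^2}{96\Theta},\qquad
 r=\frac{\beta\eta_q\epsilon}{4\Theta^2(\bar\tau+L)} .
\end{equation}
Step $j$ is \emph{long} if $\ell_j>r$, and \emph{short} otherwise. A short step
is \emph{tangential} if $M_g\|s_j^c\|\le\frac12\eta_q\epsilon\ell_j$, and
\emph{normal} otherwise. Since $Lr\le\epsilon\le M_g$, the estimates
\eqref{cest} apply to short steps. By \eqref{sum}, the number $N_L$ of long
steps satisfies
\begin{equation}\label{NL}
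 N_L\le\frac{D}{\eta_a\eta_q\epsilon r}=O(\epsilon^{-2}).
\end{equation}
The following lemma restricts the order in which the classes can occur.

\begin{lemma}\label{L4}
Let Assumption~\ref{A} hold. Suppose that step $j$ is short and that step $j+1$
exists.
\begin{enumerate}
\item[(i)] If step $j+1$ is normal, then $\ell_{j+1}<\beta\ell_j^2/r$.
\item[(ii)] If step $j$ is tangential and updates the matrix, then step $j+1$
is long.
\item[(iii)] If step $j$ is tangential, then step $j+1$ is not normal.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{cest} at step $j$, we have $\|c_{j+1}\|\le L_A\Theta^2\ell_j^2$.
Using \eqref{cest} at step $j+1$, we obtain
\[
 \tfrac12\eta_q\epsilon\ell_{j+1}<M_g\|s_{j+1}^c\|
 \le L\Theta^2\ell_j^2+\tfrac12Lr\ell_{j+1}.
\]
Since $Lr\le\eta_q\epsilon/2$, this gives
$\ell_{j+1}<4L\Theta^2\ell_j^2/(\eta_q\epsilon)\le\beta\ell_j^2/r$.

(ii) The vector $g_j-p_j$ is orthogonal to $s_j^p$ and has norm at most $M_g$.
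So $|g_j^Ts_j-p_j^Ts_j|\le M_g\|s_j^c\|$. For any tangential step, the descent
test therefore implies
\begin{equation}\label{angle}
 -p_j^Ts_j\ge\tfrac12\eta_q\|p_j\|\ell_j+\tfrac12s_j^TB_js_j
 \ge\tfrac12\eta_q\|p_j\|\ell_j .
\end{equation}
As the step is short, Lemma~\ref{L1} and \eqref{r} give
$|y_j^Ts_j|\le L\Theta^2\ell_j^2\le\frac14\eta_q\|p_j\|\ell_j$ and
$\|p_{j+1}\|\le2\|p_j\|$. Hence $-p_{j+1}^Ts_j\ge\frac14\eta_q\|p_j\|\ell_j$.
We apply \eqref{var} at step $j+1$ with $v=s_j$ and use
$\ua\,\eta_q^2/32=3\Theta\beta$. This yields
\begin{equation}\label{key}
 \ell_{j+1}\ge
 \frac{3\Theta\beta\|p_j\|\ell_j^2}{\bar\tau\Theta^2\ell_j^2+s_j^TB_{j+1}s_j}.
\end{equation}
After an update, $s_j^TB_{j+1}s_j=y_j^Ts_j\le L\Theta^2\ell_j^2$. Then
\eqref{key} gives $\ell_{j+1}\ge3\beta\epsilon/(\Theta(\bar\tau+L))>r$.

(iii) By (ii) we may assume that $B_{j+1}=B_j$. From \eqref{angle} we get
$s_j^TB_js_j\le2\Theta\|p_j\|\ell_j$, and from \eqref{r} we get
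$\bar\tau\Theta^2\ell_j^2\le\Theta\|p_j\|\ell_j$. So \eqref{key} gives
$\ell_{j+1}\ge\beta\ell_j\ge\beta\ell_j^2/r$. By (i), step $j+1$ is not normal.
\end{proof}

For a normal step, the descent test gives no angle condition. Consecutive
normal steps shrink quadratically, however. We show that the BFGS matrices
cannot grow fast enough to sustain this.

\begin{lemma}\label{L5}
Let Assumption~\ref{A} hold. If steps $J,\dots,J+i$ are all normal, then
\begin{equation}\label{dexp}
 \ell_{J+i}\le2r\,2^{-2^i}.
\end{equation}
Furthermore, there is no infinite sequence of consecutive normal steps.
\end{lemma}

\begin{proof}
Let $z_j=\ell_j/(2r)$. Then $z_J\le1/2$, and Lemma~\ref{L4}(i) with
$\beta\le1/2$ gives $z_{j+1}\le z_j^2$. This proves \eqref{dexp}.

Suppose that step $j$ exists and is normal for every $j\ge J$. In the rest of
the proof $j\to\infty$, and the implied constants may depend on anything except
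$j$. We have $\ell_{j+1}=O(\ell_j^2)$ and $\|c_{j+1}\|=O(\ell_j^2)$. By
\eqref{cest}, the constraint violation left by the choice $\bar A_j=A_j$ tends
to zero, so this choice is used for all large $j$. Then $s_j^c$ lies in the
range of $A_j^T$, and $p_j^Ts_j^c=0$. Consequently
\begin{equation}\label{id}
 y_j^Ts_j=\delta_j+p_{j+1}^Ts_j .
\end{equation}
Inequality \eqref{var} at step $j+1$ with $v=s_j$ reads
\begin{equation}\label{boot}
 (p_{j+1}^Ts_j)^2\le\ua^{-1}\delta_{j+1}
 \bigl(\bar\tau\|s_j\|^2+s_j^TB_{j+1}s_j\bigr).
\end{equation}
We use it twice.

First, $\Pred_j>0$ gives $s_j^TB_js_j\le2M_g\Theta\ell_j$. Together with
\eqref{sec}, this shows that $s_j^TB_{j+1}s_j=O(\ell_j)$, whether or not the
matrix is updated. Also $\delta_{j+1}\le M_g\ell_{j+1}=O(\ell_j^2)$. So
\eqref{boot} gives $|p_{j+1}^Ts_j|=O(\ell_j^{3/2})$. Since
$|y_j^Ts_j|=O(\ell_j^2)$, identity \eqref{id} gives
$\delta_j=O(\ell_j^{3/2})$. Shifting the index, we obtain the improved estimate
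\[
 \delta_{j+1}=O(\ell_{j+1}^{3/2})=O(\ell_j^3).
\]

Second, suppose that step $j$ updates the matrix. Then
$s_j^TB_{j+1}s_j=O(\ell_j^2)$, and \eqref{boot} now gives
$|p_{j+1}^Ts_j|=O(\ell_j^{5/2})$. By \eqref{id} and \eqref{low},
\begin{equation}\label{curv}
 y_j^Ts_j\ge\tau_j\ell_j^2-O(\ell_j^{5/2})\ge\tfrac12\tau_j\ell_j^2
\end{equation}
for large $j$. The last inequality holds because $1/\tau_j=O(2^j)$, while
$2^j\ell_j^{1/2}\to0$ by \eqref{dexp}.

Hence $\|y_j\|^2/y_j^Ts_j=O(2^j)$ at the updates, and \eqref{sec} gives
$\|B_j\|=O(2^j)$. By \eqref{low} we get $1/\ell_j=O(2^j)$, which contradicts
\eqref{dexp}.
\end{proof}

Lemmas~\ref{L2}--\ref{L5} now give the main result.

\begin{theorem}\label{T1}
Let Assumption~\ref{A} hold and let $\zeta$ be defined by \eqref{zeta}. For
every $\epsilon>0$, every $\epsilon_0\in(0,\zeta\epsilon^2]$ and every $x_0$
with $\|c(x_0)\|\le\epsilon_0$, Algorithm~\ref{alg} stops at a finite index $K$
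with
\[
 \|P_Kg_K\|\le\epsilon\qquad\text{and}\qquad\|c(x_K)\|\le\epsilon_0 .
\]
\end{theorem}

\begin{proof}
Only termination has to be proved. Suppose that the algorithm does not stop. By
Lemma~\ref{L2}, it accepts infinitely many steps. By the same lemma and
\eqref{sum}, only finitely many of them belong to the ill-posed phase. So the
well-posed phase never ends.

By \eqref{NL}, all steps from some index on are short. By Lemma~\ref{L5}, one
of these steps is tangential. By Lemma~\ref{L4}(iii), all later steps are
tangential. By Lemma~\ref{L4}(ii), none of them updates the matrix. Thus $B_j$
is eventually constant, and \eqref{low} bounds $\ell_j$ away from zero. This
contradicts \eqref{sum}.
\end{proof}

\begin{remark}\label{R3}
The proof also covers three variations.
(a) Any of the updates may be skipped, since the sign of $y_j^Ts_j$ is never
used when $B_{j+1}=B_j$.
(b) The ill-posed phase may use any symmetric $B_k=P_kB_kP_k$ with
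$\|B_k\|\le L$. Then $f$ need not be twice differentiable.
(c) The BFGS formula may be replaced by the DFP formula
\[
 B_{j+1}=V_jB_jV_j^T+\frac{y_jy_j^T}{y_j^Ts_j},\qquad
 V_j=I-\frac{y_js_j^T}{y_j^Ts_j},
\]
or by any convex combination of the two. Only the end of the proof of
Lemma~\ref{L5} changes. There \eqref{curv} gives $\|V_j\|=O(2^j)$, so
$\|B_j\|\le2^{O(j^2)}$, and \eqref{low} still contradicts \eqref{dexp}.
\end{remark}

For linear constraints we obtain a statement about the whole sequence.

\begin{corollary}
Let Assumption~\ref{A} hold, let $c$ be affine and let $c(x_0)=0$. Run
Algorithm~\ref{alg} with $\epsilon=0$. Then it stops at a KKT point, or
$\|p_k\|\to0$. In the second case, if $f$ is real analytic, then either
$\|x_k\|\to\infty$ or $x_k$ converges to a KKT point.
\end{corollary}

\begin{proof}
Here $s_k^c=0$, so the steps do not depend on $\epsilon$ or $\epsilon_0$. If
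the run is infinite, Theorem~\ref{T1} gives $\liminf\|p_k\|=0$. Suppose that
$\|p_k\|\ge2\gamma>0$ for infinitely many $k$. For each such $k$, let $k'>k$ be
the first index with $\|p_{k'}\|\le\gamma$. Then
\[
 \gamma\le L\sum_{i=k}^{k'-1}\|x_{i+1}-x_i\|
 \le\frac{L\,(f(x_k)-f(x_{k'}))}{\eta_a\eta_q\gamma}\longrightarrow0,
\]
which is impossible.

For the last claim we use a theorem of Absil, Mahony and Andrews \cite{AMA}.
Let $\phi$ be real analytic and $\eta>0$. Suppose that
$\phi(x_k)-\phi(x_{k+1})\ge\eta\|\nabla\phi(x_k)\|\|x_{k+1}-x_k\|$, and that
$\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$. Then $x_k$ converges or
$\|x_k\|\to\infty$. We apply this to the restriction of $f$ to the feasible
affine space, with $\eta=\eta_a\eta_q$.
\end{proof}

We turn to the number of iterations. Besides Algorithm~\ref{alg}, we consider a
variant Rcm$^+$ with two changes. It adds the condition
$-p_k^Ts_k\ge\eta_q\|p_k\|\ell_k$ to \eqref{acc}. When $y_k^Ts_k\le0$, it drops
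only the last term of the BFGS formula and sets
\[
 B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.
\]
Here and in \eqref{bfgs}, the subtracted term is read as zero if
$s_k^TB_ks_k=0$. The matrices stay positive semidefinite, so \eqref{pred}
remains solvable in the well-posed phase.

\begin{theorem}\label{T2}
Let Assumption~\ref{A} hold, let $0<\epsilon\le1$, and let
$\|c(x_0)\|\le\epsilon_0=\zeta\epsilon^2$. Below, $C$ depends only on the
constants of Assumption~\ref{A} and on the parameters.
\begin{enumerate}
\item[(i)] Let $\kappa\ge1$ be an upper bound for $\|y_k\|^2/y_k^Ts_k$ over the
updates performed by Algorithm~\ref{alg}. Then
\[
 K\le C\kappa\epsilon^{-4}\ln\ln(16\kappa/\epsilon).
\]
If $c$ is affine and $c(x_0)=0$, then $K\le C\kappa\epsilon^{-4}$.
\item[(ii)] Rcm$^+$ stops after at most $C\epsilon^{-2}$ iterations, with no
condition on these ratios or on $\|B_k\|$.
\end{enumerate}
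\end{theorem}

\begin{proof}
Lemma~\ref{L2} also holds for Rcm$^+$, because \eqref{good} implies its extra
condition. We have $h_*=\mu(t_*)\epsilon$. By Lemma~\ref{L2} and \eqref{sum},
both methods satisfy $K\le2N_w+O(\epsilon^{-2})$, where $N_w$ is the number of
accepted steps of the well-posed phase.

(i) Let $M\ge1$ be the largest norm of a BFGS matrix in the run. It is finite
by Theorem~\ref{T1}. By \eqref{sum} and \eqref{low},
$N_w=O(M\epsilon^{-2})$.

There are at most $N_L+1$ maximal blocks of consecutive short steps. By
Lemma~\ref{L4}, each block consists of normal steps followed by tangential
steps, and only the last of its tangential steps can update the matrix. If a
block contains $i+1$ normal steps, then \eqref{low} and \eqref{dexp} give
$2^{2^i}\le2r(\bar\tau+M)/(\ua\,\epsilon)=O(M)$. Hence the run contains
$O(\epsilon^{-2}\ln\ln(16M))$ updates. By \eqref{sec},
\[
 M=O\bigl(\kappa\epsilon^{-2}\ln\ln(16M)\bigr).
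\]
Since $\ln\ln(16M)=O(\sqrt M)$, we first get $M=O(\kappa^2\epsilon^{-4})$.
Inserting this on the right gives
$M=O(\kappa\epsilon^{-2}\ln\ln(16\kappa/\epsilon))$, as required. In the affine
case there are no normal steps, so $M=O(\kappa\epsilon^{-2})$.

(ii) The derivation of \eqref{key} used only that step $j$ is short and that
$-p_j^Ts_j\ge\frac12\eta_q\|p_j\|\ell_j$. In Rcm$^+$ the latter always holds.
Moreover, $s_j^TB_{j+1}s_j=\max\{y_j^Ts_j,0\}\le L\Theta^2\ell_j^2$ after every
accepted step. As in Lemma~\ref{L4}(ii), a short step can only be followed by a
long one. Thus $N_w\le2N_L+1$, and \eqref{NL} completes the proof.
\end{proof}

By Remark~\ref{R3}(a), one can enforce a chosen $\kappa$ in part (i) by
skipping the updates with a larger ratio. The order in part (ii) is optimal
among dimension-free bounds. Even without constraints, every method needs
$\Omega(L_gD\epsilon^{-2})$ evaluations on some function with $L_g$-Lipschitz
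gradient and initial gap $D$ \cite{CDHS}.

\section{Worst-case Examples}

In this section we test the limits of Theorems~\ref{T1} and~\ref{T2}. The
examples are unconstrained problems in $\R^2$. Adding a variable $x_3$ and the
constraint $x_3=0$ puts them in the form \eqref{P} without changing the run.
Without constraints, $p_k=g_k$ and $s_k=\alpha_kd_k$. For $B_k\succ0$ and
$\delta_k=-g_k^Ts_k$, equation \eqref{pred} gives
\begin{equation}\label{unc}
 \alpha_k\delta_k=\tau_k\|s_k\|^2+s_k^TB_ks_k,\qquad
 \tfrac12\delta_k\le\Pred_k\le\delta_k .
\end{equation}
In both examples we prescribe the gradients $g_k$ and the values $f_k$ at the
iterates, and then interpolate them.

\begin{theorem}\label{T3}
Use the default parameters. There are absolute constants $L_g,M_g,D$ with the
following property. For all $\kappa\ge1$ and $0<\epsilon\le1$, there are
$f\in C^\infty(\R^2)$ and $x_0$ with $\|\nabla^2f\|\le L_g$,
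$\|\nabla f\|\le M_g$ and $f(x_0)-\inf f\le D$, for which Algorithm~\ref{alg}
needs at least $\kappa\epsilon^{-4}$ iterations, although every update has
$\|y_k\|^2/y_k^Ts_k\le\kappa$.
\end{theorem}

\begin{proof}
Let $U=\lceil\epsilon^{-2}\rceil$. We first construct a run whose gradients
have norm above $1/2$, and we rescale it at the end.

\emph{Building a large matrix.} For $k<3U$ we set $f_{k+1}=f_k-\Pred_k/2$. Then
$\rho_k=1/2$, and acceptance leaves $\tau=10^{-3}$ and $\alpha=1/101$
unchanged. Put $a=\alpha/\tau\in(9,10)$. The steps form $U$ cycles of length
three. They depend on a small angle $\theta>0$, and all limits below are for
$\theta\to0$ with $U$ and $\kappa$ fixed. A cycle starts with an orthonormal
pair $(v,u)$, the gradient $-v$ and a matrix $\Lambda uu^T+\lambda vv^T$.
Initially $(v,u)=(e_1,e_2)$ and $\Lambda=\lambda=1$.

\begin{enumerate}
\item The first step is $s=\alpha v/(\tau+\lambda)$. Let
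$w=u\cos\theta+v\sin\theta$, and choose the next gradient so that
$y=\kappa(w^Ts)w$. Then $y^Ts>0$ and $\|y\|^2/y^Ts=\kappa$. The new matrix is
$\Lambda uu^T+\kappa ww^T$. Write its spectral decomposition as
$\Lambda'u'u'^T+\lambda'v'v'^T$, where $v'-v\to0$, $u'-u\to0$,
$\Lambda'-\Lambda\to\kappa$ and $\lambda'\to0$. Note that $y\to0$.
\item The second step is $av+o(1)$. Choose the next gradient to be $-2v'$. Then
$y^Ts\to-a<0$, so there is no update.
\item The third step is exactly $bv'$, where $b=2\alpha/(\tau+\lambda')\to2a$.
Choose the next gradient to be $-v'$. The new matrix is
$\Lambda'u'u'^T+b^{-1}v'v'^T$, and the next cycle can start. In the last cycle
choose the gradient $u'$ instead. This gives
\begin{equation}\label{Bfin}
 B_{3U}=\Lambda'u'u'^T+(u'+2v')(u'+2v')^T/(2b).
\end{equation}
The ratio $\|y\|^2/y^Ts$ is $1/b$ or $5/(2b)$, which is less than $1$.
\end{enumerate}

By induction over the cycles, each of the $3U$ steps tends to a positive
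multiple of $e_1$ with length in $(1/102,20)$. The gradient at its starting
point tends to $-e_1$ or $-2e_1$. The final $\Lambda'$ tends to $1+U\kappa$.
Use the final pair $(v',u')$ to define coordinates by $x=x_{3U}+\xi v'+zu'$.
We fix $\theta$ so small that $\Lambda'\ge U\kappa$ and, for $k<3U$,
\[
 \xi_{k+1}-\xi_k\ge\tfrac1{200},\quad |z_k|\le1,\quad \|s_k\|\le20,\quad
 \tfrac12<\|g_k\|\le3,\quad \delta_k\ge\tfrac12\|g_k\|\|s_k\| .
\]
By \eqref{unc}, all these steps are accepted and $0<f_k-f_{k+1}\le30$.

\emph{Interpolation.} Let $\phi(\xi)$ be smooth and nonincreasing, equal to
$f_k$ for $|\xi-\xi_k|\le10^{-3}$ $(0\le k\le3U)$, and constant on each of the
half-lines $\xi\le\xi_0$ and $\xi\ge0$. Let $\psi(z)$ be smooth and
nondecreasing, equal to $z$ for $z\ge-U-1$, and constant for $z\le-U-2$. Both
can be chosen with first and second derivatives bounded by absolute constants.
Let $\chi$ be a fixed smooth function that equals $1$ near the origin and
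vanishes outside the ball of radius $10^{-3}$. Define
\[
 \hat f(x)=\phi(\xi)+\psi(z)
 +\sum_{k<3U}\chi(x-x_k)\bigl(g_k^T(x-x_k)-z\bigr).
\]
The terms of the sum have disjoint supports. The function $\hat f$ takes the
prescribed values and gradients. Its first two derivatives are bounded by
absolute constants, and $\hat f(x_0)-\inf\hat f=O(U)$. On the region $\xi\ge0$,
$z\ge-U-1$, it equals $f_{3U}+z$.

\emph{The slow part.} Consider an iterate with $\xi\ge0$, $z\ge-U$ and the
matrix \eqref{Bfin}. Its gradient is $u'$. Solving \eqref{pred} shows that the
step is a positive multiple of $v'-(2+\tau_kb)u'$. It increases $\xi$, and it
decreases $z$ by
\[
 \alpha_ku'^T(\tau_kI+B_{3U})^{-1}u'\le1/\Lambda'\le1 .
\]
So it stays in the region where $\hat f$ is affine. By \eqref{unc} it passes
the descent test and has $\rho_k\ge1$. Since $y_k=0$, the matrix does not
change. Therefore at least $U\Lambda'\ge\kappa U^2$ such steps are taken.

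Finally, let $f(x)=4\epsilon^2\hat f(x/(2\epsilon))$ and scale $x_0$ by
$2\epsilon$. This multiplies the iterates and gradients by $2\epsilon$, and it
preserves $B_k$, $\rho_k$ and all acceptance decisions. The gradients now have
norm above $\epsilon$, and the initial gap is $O(\epsilon^2U)=O(1)$.
\end{proof}

Since $\kappa$ is arbitrary, the constants of Assumption~\ref{A} bound neither
$\|B_k\|$ nor $K$. Thus Theorem~\ref{T1} cannot be strengthened to an iteration
bound in terms of those constants and $\epsilon$ alone.

Our last result shows what the descent test contributes. The polynomial bound
survives without it, but the unconditional convergence does not. Part (i) uses
the trace argument of Powell \cite{Powell76}. Part (ii) starts from a run of
the classical BFGS method of the kind constructed by Powell \cite{Powell84a}
and Dai \cite{Dai}.

\begin{theorem}\label{T4}
Consider unconstrained problems, and set $\eta_q=0$ in Algorithm~\ref{alg}.
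\begin{enumerate}
\item[(i)] Disable the switch as well, by setting $\Delta t_s=0$. If
Assumption~\ref{A} holds, $0<\epsilon\le1$, and every update has
$\|y_k\|^2/y_k^Ts_k\le\kappa$ with $\kappa\ge1$, then
$K=O(\kappa^2\epsilon^{-4})$. The exponent $4$ is sharp.
\item[(ii)] With or without the switch, there is $f\in C^\infty(\R^2)$, bounded
together with each of its derivatives, and a starting point for which
$\|g_k\|\ge1/2$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{unc}, $\Pred_k\ge\frac12\tau_k\|s_k\|^2$. Also
$\Ared_k\ge\Pred_k-\frac12L_g\|s_k\|^2$. So $\rho_k\ge3/4$ when
$\tau_k\ge4L_g$, and therefore
$\Delta t_k\ge\min\{\Delta t_0,\sigma_0/(8L_g)\}$. Define $\ua$ and $\bar\tau$
from this bound in place of $\Delta t_s$.

Let $\nu_k=\|B_ks_k\|^2/s_k^TB_ks_k\le\|B_k\|$. The Cauchy--Schwarz inequality
and \eqref{unc} give
\[
 \alpha_k^2\|g_k\|^2\le(\tau_k\|s_k\|+\|B_ks_k\|)^2
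 \le(\tau_k+\nu_k)\alpha_k\delta_k .
\]
Summing the decrease of $f$, we obtain
\begin{equation}\label{harm}
 \sum_{k\ \mathrm{accepted}}\frac1{\bar\tau+\nu_k}
 \le\frac{2D}{\eta_a\ua\,\epsilon^2}.
\end{equation}
After $U$ updates, only $U$ rank-one terms have been subtracted from $I$. So
the matrix has at least $n-U$ eigenvalues not less than $1$, and its tr is at
least $n-U$. Taking traces in \eqref{bfgs} shows that the $\nu_k$ of these
updates sum to at most $(1+\kappa)U$. By Jensen's inequality, the left side of
\eqref{harm} is at least $U/(\bar\tau+1+\kappa)$. Hence
$U=O(\kappa\epsilon^{-2})$, and \eqref{sec} gives
$\|B_k\|=O(\kappa^2\epsilon^{-2})$. Now \eqref{harm} allows only
$O(\kappa^2\epsilon^{-4})$ accepted steps. Rejections are counted as in
Lemma~\ref{L2}. The run constructed in Theorem~\ref{T3} is unchanged for this
method, which proves sharpness.

(ii) \emph{A reference run.} Let $\bar B_0=I$ and $\bar g_0=-e_1$. Put
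$\bar s_j=-\bar B_j^{-1}\bar g_j$. Let $\bar g_{j+1}$ be a unit vector
orthogonal to $\bar s_j$ with $\bar g_{j+1}^T\bar g_j\le0$. Obtain
$\bar B_{j+1}$ by the BFGS update with $\bar s_j$ and
$\bar y_j=\bar g_{j+1}-\bar g_j$. We have
$\bar y_j^T\bar s_j=\bar s_j^T\bar B_j\bar s_j>0$. A BFGS update multiplies the
determinant by the ratio of these two numbers, so $\det\bar B_j=1$.

Write $a_j=\|\bar s_j\|$ and $-\bar g_j^T\bar s_j=a_j\sin\varphi_j$, with
$\varphi_j\in(0,\pi/2]$. In the orthonormal basis
$(\bar s_j/a_j,\bar g_{j+1})$ we have
$\bar y_j=(\sin\varphi_j,1+\cos\varphi_j)$. The secant equation gives
$\bar y_j^T\bar s_{j+1}=-\bar s_j^T\bar g_{j+1}=0$. Since $\bar s_{j+1}$ is a
descent direction, it follows that
\[
 \bar s_{j+1}=a_{j+1}\bigl(\cos(\varphi_j/2),-\sin(\varphi_j/2)\bigr).
\]
Thus $\varphi_j=2^{-j-1}\pi$, and the direction turns by $\varphi_{j+1}$ from
$\bar s_j$ to $\bar s_{j+1}$. Every $\bar s_j$ therefore makes an angle of at
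most $\pi/4$ with $\bar s_1$.

Taking determinants in
$\bar B_{j+1}[\bar s_j,\bar s_{j+1}]=[\bar y_j,-\bar g_{j+1}]$ gives
$a_ja_{j+1}=2\cos\varphi_{j+1}$. So $a_0=1$, $a_1=\sqrt2$ and
$a_{j+2}/a_j=\cos\varphi_{j+2}/\cos\varphi_{j+1}$. These ratios are at least
$1$ and their product is $\sqrt2$, so $1\le a_j\le2$. Since
$\sin\varphi_j\ge2^{-j}$, inequality \eqref{sec} gives
$\|\bar B_j^{-1}\|=\|\bar B_j\|=O(2^j)$.

\emph{The regularized run.} Set $f_{k+1}=f_k-\Pred_k$. Then every step is
accepted, $\Delta t_k=2^k\Delta t_0$, and no switch occurs. Let
$\omega_j=2-2^{-j}$ and let $N$ be a large integer. For $k=N+2j$, $j\ge0$,
prescribe
\[
 g_k=-\omega_j\alpha_k^{-1}(\tau_kI+\bar B_j)\bar s_j,\qquad
 g_{k+1}=g_k+\omega_j\bar y_j .
\]
For $k<N$ let $g_k=g_N$, which is a negative multiple of $e_1$ with norm at
least $1$. These first steps make no update, so $B_N=\bar B_0$.

Suppose that $B_k=\bar B_j$ for $k=N+2j$. Then $s_k=\omega_j\bar s_j$ and
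$y_k=\omega_j\bar y_j$, so $B_{k+1}=\bar B_{j+1}$. With implied constants
independent of $N$ and $j$, we have
\[
 g_k=\omega_j\bar g_j+O(2^{-k}),\qquad
 g_{k+1}=\omega_j\bar g_{j+1}+O(2^{-k}).
\]
It follows that
$(\tau_{k+1}I+\bar B_{j+1})(s_{k+1}-\omega_j\bar s_{j+1})=O(2^{-k})$. Hence
\[
 s_{k+1}=\omega_j\bar s_{j+1}+O(2^{-N-j}),\qquad
 y_{k+1}=2^{-j-1}\bar g_{j+1}+O(2^{-N-2j}).
\]
Consequently $y_{k+1}^Ts_{k+1}\le-4^{-j-1}+O(2^{-N}4^{-j})$, which is negative
for all $j$ if $N$ is large. So $B_{k+2}=\bar B_{j+1}$, and the induction
continues.

Fix a sufficiently large $N$. The gradients are then bounded and have norm at
least $1/2$. The two steps with index $j$ have $\delta_k=O(2^{-j})$, so $f_k$
is bounded by \eqref{unc}. The component of $s_k$ along $\bar s_1$ has a
positive lower bound, so the points $x_k$ are uniformly separated. Let $\chi$
be smooth, equal to $1$ near the origin, and supported in a sufficiently small
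ball. Then
\[
 f(x)=\sum_k\chi(x-x_k)\bigl(f_k+g_k^T(x-x_k)\bigr)
\]
has the required properties.
\end{proof}

\section{Conclusions}

We have shown that the convergence theorem of Luo, Xiao and Zhang holds without
any assumption on the BFGS matrices, for every feasibility tolerance
$\epsilon_0\le\zeta\epsilon^2$. The proof uses the safeguards already present
in their method, including the switch and the descent test, and the descent
test cannot be removed. When the curvature ratios are bounded by $\kappa$, the
worst-case cost has the order $\kappa\epsilon^{-4}$, up to a double logarithm
for nonlinear constraints. The variant Rcm$^+$ attains the order
$\epsilon^{-2}$ without such a bound.

We do not know whether the double logarithm is necessary. Our constants are
also very large for the default values of $\eta_q$ and $\theta_1$. The results
concern exact arithmetic, and we have not tested Rcm$^+$ numerically.

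\end{document}
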